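# How large is the search space for the inference of unambiguous automata?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The deterministic automata (DFA) and the unambiguous automata (UFA) that state-merging can derive from a sample form two nested lattices [CF03]. We ask how much larger the second one is. For samples of $N$ letters on a fixed alphabet $\Sigma$, both have maximum size $N^{(1-1/|\Sigma|)N}\,2^{O(N)}$. On typical samples they differ. If the sample consists of long words whose letters are drawn independently from a law $p$, there are $N^{(1-p_{\max}+o(1))N}$ DFAs and $N^{(\varphi(H)+o(1))N}$ UFAs. Here $H$ is the Shannon entropy of $p$, and $\varphi$ is the polygonal line through the points $(\log d,\,1-1/d)$. The two exponents agree only when $p$ is uniform. Bounded ambiguity does not raise the UFA exponent, and for a single word the same exponents count distinct languages.

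**Key-words:** Grammatical inference, state-merging, unambiguous finite automata, enumeration, entropy

## Introduction

State-merging algorithms look for a hypothesis among the automata for which a sample is structurally complete [DMV94]. Coste and Fredouille [CF03] proposed to restrict this search to UFAs, as a compromise between DFAs and general nondeterministic automata (NFA). They showed that the UFA space has much of the structure of the DFA space. This leaves a quantitative question: how many hypotheses does the compromise add?

Little seems to be known about these sizes. The bound given in [CF03] is a Bell number. That paper also reports, after [Hén95], that the DFA space can be of the same order. DFAs and their languages have been counted by number of states [Kor78, DKS02, BDS12], but these counts involve neither a sample nor unambiguity. We know of no earlier estimate specific to the UFA space.

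We first measure the NFA and DFA spaces (section 2). For UFAs, we prove an entropy bound that holds for every sample (section 3.1), and we give a way of merging states that attains it (section 3.2). This yields the size of the space for random samples (section 3.3) and the number of its languages (section 3.4).

## 1 Definitions & Notations

The alphabet $\Sigma$ is fixed, with $|\Sigma|\ge2$. Logarithms are in base 2. Automata may have several initial states and are counted up to isomorphism. A *way* is a sequence of consecutive transitions, and an *acceptance* is a way from an initial state to a final state. The class $\mathrm{AFA}_k$ of *$k$-ambiguous* automata consists of those with at most $k$ acceptances per word. Thus $\mathrm{DFA}\subseteq\mathrm{UFA}=\mathrm{AFA}_1$.

A *sample* $S$ is a multi-set of $s$ non empty words. We denote by $N$ their total length and by $\ell=N/s$ their mean length. The *maximal canonical automaton* $MCA(S)$ is the disjoint union of $s$ branches, each accepting one word of $S$. The *prefix tree acceptor* $PTA(S)$ is obtained from it by merging the states reached by the same prefix.

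**Definition 1 (Search space, exponent)** *Given a partition $\pi$ of the states of $A$, the* derived automaton *$A/\pi$ has the blocks of $\pi$ as states. Its transitions, initial states and final states are the images of those of $A$. For a class $\mathcal C$, let $\mathbf A_{\mathcal C}(S)$ be the set of automata of $\mathcal C$ derived from $MCA(S)$. The* exponent *of this space is*
$$\mathrm{ex}_{\mathcal C}(S)=\frac{\log|\mathbf A_{\mathcal C}(S)|}{N\log N}.$$

We use two facts from [CF03, section 3.1].

- **(F1)** Every automaton of $\mathbf A_{\rm DFA}(S)$ is derived from $PTA(S)$.
- **(F2)** Every automaton of $\mathbf A_{\rm UFA}(S)$ comes from exactly one partition of $MCA(S)$.

**Definition 2 (Surplus)** *The* surplus *$c(A)$ is the number of transitions of $A$ minus its number of states.*

**Definition 3 (The function $\varphi$)** *The function $\varphi:[0,\infty)\to[0,1)$ satisfies $\varphi(\log d)=1-1/d$ for every integer $d\ge1$, and is affine between these points.*

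These points lie on the concave curve $1-2^{-x}$, so $\varphi$ is concave and strictly increasing. On $[0,1]$ we have $\varphi(x)=x/2$, so all slopes of $\varphi$ are at most $1/2$. The function is known in information theory: it is the largest error probability of optimal guessing for a given conditional entropy [Kov68, TD68, FM94].

For a law $p$ on $\Sigma$, we write $H(p)=-\sum_a p_a\log p_a$ and $p_{\max}=\max_a p_a$. We put $\mu(a_1\dots a_t)=p_{a_1}\cdots p_{a_t}$, and extend $\mu$ additively to sets of words of equal length.

## 2 Size of the search space for NFA and DFA

### 2.1 Counting automata and partitions

Our upper bounds rest on the following property, proved by the usual breadth-first coding (see [BDS12]). The surplus plays a similar role for quotients of core graphs in free groups [Pud14].

**Property 1** *At most $N^{c+s}\,2^{O(N)}$ automata of $\mathbf A_{\rm NFA}(S)$ have surplus at most $c$.*

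**Proof:** Such an automaton has $n\le2N$ states, $m\le N$ transitions and $i\le s$ initial states. Number its states by a breadth-first search from the initial states. Record $n$, $i$, the final states, the out-degrees in unary and the letter of each transition. Record also which transitions discover a new state. This takes $O(N)$ bits. It remains to give the targets of the other transitions, whose number is $m-(n-i)\le\min(c+s,N)$. Each target has at most $2N$ values. □

Our lower bounds rest on the next one. A partition of a coloured set is *rainbow* if no block contains two elements of the same colour.

**Property 2** *Let $X$ be a set of at most $N$ elements, coloured with $r$ colours, whose largest colour class has $x_1$ elements. Then $X$ has at least $N^{|X|-x_1}3^{-rN}$ rainbow partitions.*

**Proof:** Map each other class, of size $x_j$, injectively into the largest one, and put each element in the block of its image. This gives at least $\prod_{j\ge2}x_j!$ partitions. The exponential series gives $N^x/x!\le3^N$ for every $x$. □

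### 2.2 Non deterministic and deterministic automata

**Theorem 1** *If $s=o(N)$, then $\mathrm{ex}_{\rm NFA}(S)=1+o(1)$.*

**Proof:** The upper bound is property 1 with $c=N$. For the lower bound, fix $r$ and colour the $N$ non final states of $MCA(S)$ evenly with $r$ colours. There are at least $N^{(1-1/r-o(1))N}$ rainbow partitions. The automata they derive have at most $s$ initial states and out-degrees at most $r$. A partition deriving a given automaton is determined by the choice of one acceptance per branch. Each automaton is therefore obtained at most $s^sr^N=N^{o(N)}$ times. Finally, $r$ is arbitrary. □

**Theorem 2** *Let $T_a$ be the number of transitions by $a$ in $PTA(S)$, and let $\Delta=\sum_aT_a-\max_aT_a$. For every sample,*
$$\log|\mathbf A_{\rm DFA}(S)|=\Delta\log N+O(N+s\log N).$$

**Proof:** Let $a$ maximize $T_a$. A DFA has no more transitions by $a$ than states. By (F1), a DFA of the space has at most $T_b$ transitions by each other letter $b$. Its surplus is thus at most $\Delta$, and property 1 applies.

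Conversely, $PTA(S)$ has at most $s$ leaves, so at most $2s$ transitions leave its branching states. Colour each state of out-degree one by its outgoing letter. Every rainbow partition of these states derives a DFA, and these DFAs are distinct by (F2). Property 2 gives at least $N^{\Delta-2s}2^{-O(N)}$ of them. □

## 3 Size of the search space for UFA

### 3.1 Unambiguity limits the surplus

A state of a UFA can have many transitions by the same letter, so the preceding argument fails. We replace it by a global one.

**Theorem 3** *Let $S$ consist of distinct words, let $\hat p$ be its letter frequencies, and let*
$$J(S)=\max\Big(0,\;H(\hat p)-\frac{\log s}{\ell}\Big).$$
*Every $k$-ambiguous automaton $A$ derived from $MCA(S)$ satisfies*
$$c(A)\le N\varphi(J(S))+s\,\big(8+\log(k\ell)\big).$$

**Hint of the proof:** The sample defines a random walk on $A$. A large surplus forces this walk to make many choices. Bounded ambiguity forces these choices to be nearly recoverable from the letters read, which carry at most $H(\hat p)$ bits each. The complete proof is given in appendix A.

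**Theorem 4 (Largest search spaces)** *For $\mathcal C=\mathrm{DFA}$ and for $\mathcal C=\mathrm{UFA}$, the maximum of $\log|\mathbf A_{\mathcal C}(S)|$ over samples of $N$ letters is*
$$\Big(1-\frac1{|\Sigma|}\Big)N\log N+O(N).$$

**Proof:** For the lower bound, apply theorem 2 to one word whose letter counts differ by at most one.

For the upper bound, it suffices to treat UFAs. Copies of a word have the same acceptance in a UFA. Deleting them preserves the space and lowers $N$, so we may suppose the words distinct. At least half of them have length at most $2\ell$, hence $s\le2|\Sigma|^{2\ell+1}\le|\Sigma|^{4\ell}$. It follows that $J(S)\le\log|\Sigma|-(\log s)/(4\ell)$.

Let $\kappa>0$ be the left slope of $\varphi$ at $\log|\Sigma|$. By concavity and theorem 3, every UFA $A$ of the space satisfies
$$c(A)+s\le\Big(1-\frac1{|\Sigma|}\Big)N+s\Big(9+\log\ell-\frac\kappa4\log s\Big).$$
Since $\ell=N/s$, the last term is positive only if $s=O(N^{4/(4+\kappa)})$. It is therefore always at most $O(N/\log N)$. Property 1 concludes. □

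The number of all partitions is at least $N^{(1-o(1))N}$. On the scale of exponents, the DFA space can thus approach it only if the alphabet grows.

### 3.2 Merging with look-ahead

In theorem 2, we merged states that the next letter tells apart. When one letter is very frequent, few states can be grouped in this way. Unambiguity allows us to merge states that are told apart only later, and so to spread the information of the sample evenly over its positions. Look-ahead serves a similar purpose in constrained coding [ACH83].

In this section, $p$ is a law on $\Sigma$ with all $p_a>0$, and $\lambda\ge2$ is an integer.

**Definition 4 (Filtration, yield)** *A* filtration *of a set $G\subseteq\Sigma^\lambda$ is a sequence of equivalences $\sim_1,\dots,\sim_\lambda$ on $G$. Each must refine the previous one, and $\sim_t$-equivalent words must have the same first $t$ letters. Its* yield *is*
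$$Y=\frac1\lambda\sum_{t=1}^{\lambda-1}\ \sum_{C\in G/\sim_t}\Big(\mu(C)-\max_{C'}\mu(C')\Big),$$
*where $C'$ ranges over the classes of $\sim_{t+1}$ included in $C$.*

In the *prefix filtration* of $\Sigma^\lambda$, two words are $\sim_t$-equivalent exactly when they have the same first $t$ letters. Its yield is $(1-1/\lambda)(1-p_{\max})$.

**Definition 5 (Segments, admissible partition)** *Fix a filtration of $G$ and a DFA $B$. A* family of segments *is a set of ways $\tau=(q_0^\tau,\dots,q_\lambda^\tau)$ of $B$, with labels $y_\tau\in G$. We require that each* inner *state $q_t^\tau$, $0<t<\lambda$:*

- *occurs only once in the whole family,*
- *is neither initial nor final,*
- *has exactly one incoming and one outgoing transition.*

*All other states of $B$ are* outer*. A partition is* admissible *if each block that is not a singleton consists of inner states $q_t^\tau$ with the same $t$, whose labels $y_\tau$ are all $\sim_t$-equivalent and pairwise $\sim_{t+1}$-inequivalent.*

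**Property 3** *Let $\pi$ be admissible. For every outer state $q$ and every word $u$, at most one way of $B/\pi$ labelled $u$ leads from $q$ to an outer state. In particular, $B/\pi$ is a UFA. For the prefix filtration, it is a DFA.*

**Proof:** Cut such a way at its outer states. Each piece is either a transition of $B$ between outer states, or a *crossing* of length $\lambda$. In a crossing, the $t$-th transition is the image of the $t$-th transition of a segment $\tau_t$, and the states $q_t^{\tau_t}$ and $q_t^{\tau_{t+1}}$ lie in the same block.

Hence $y_{\tau_t}\sim_t y_{\tau_{t+1}}$ for all $t<\lambda$. Put $y=y_{\tau_\lambda}$. Since the equivalences refine one another,
$$y_{\tau_t}\sim_t y\qquad(1\le t\le\lambda).$$
So the $t$-th letter of the crossing is that of $y$, and the crossing is labelled $y$.

We can now recover the way from $q$ and $u$. As $B$ is deterministic, the first letter determines the first transition. If this transition begins a crossing, it determines $\tau_1$, and $y$ is the prefix of length $\lambda$ of $u$. Then $\tau_{t+1}$ is the only segment through the block of $q_t^{\tau_t}$ whose label is $\sim_{t+1}$-equivalent to $y$. The first piece is thus determined, and the others follow by induction.

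Initial and final states are outer, so $B/\pi$ is a UFA. For the prefix filtration, the states of a block have different outgoing letters, so $B/\pi$ is a DFA. □

**Property 4** *Fix a filtration of yield $Y$ and a number $\beta\in(0,1]$. Suppose that, for each $y\in G$, the family has $\beta\mu(y)N/\lambda+o(N)$ segments labelled $y$. Then there are at least $N^{(\beta Y-o(1))N}$ admissible partitions.*

**Proof:** For each $t<\lambda$ and each class $C$ of $\sim_t$, colour the states $q_t^\tau$ with $y_\tau\in C$ by the $\sim_{t+1}$-class of $y_\tau$. An admissible partition is an independent choice of a rainbow partition in each of these sets. The numbers of sets and of colours do not depend on $N$. It remains to multiply the bounds of property 2. □

**Theorem 5** *As $\lambda\to\infty$, there exist filtrations of yield at least $\varphi(H(p))-o(1)$.*

**Hint of the proof:** Arithmetic coding turns a word into nearly uniform digits. The relation $\sim_t$ compares slightly more digits than are needed to know the first $t$ letters. The complete proof is given in appendix B.

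### 3.3 Search space of a random sample

Fix a law $p$ with all $p_a>0$, and write $H=H(p)$. A *random sample* consists of $s$ words of length $\ell$, all letters being independent with law $p$. We let $\ell\to\infty$ and suppose that
$$\frac{\log s}{H\ell}\to\theta\in[0,1).$$
The case $\theta=0$ covers a single word, and more generally $2^{o(\ell)}$ words. Error terms are understood in probability.

**Theorem 6 (Size of the three search spaces)** *For a random sample and every fixed $k\ge1$,*
$$\mathrm{ex}_{\rm NFA}(S)=1+o(1),\qquad \mathrm{ex}_{\rm DFA}(S)=(1-\theta)(1-p_{\max})+o(1),$$
$$(1-\theta)\varphi(H)-o(1)\le\mathrm{ex}_{\rm UFA}(S)\le\mathrm{ex}_{\mathrm{AFA}_k}(S)\le\varphi\big((1-\theta)H\big)+o(1).$$
*In particular, the exponents for UFA and $\mathrm{AFA}_k$ both tend to:*

- *$\varphi(H)$ if $\theta=0$;*
- *$(1-\theta)H/2$ if $H\le1$, which is always the case on two letters.*

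**Proof:** The first equality is theorem 1. For the rest, fix $\varepsilon\in(0,1-\theta)$ and let $j=\lceil(\theta+\varepsilon)\ell\rceil$. A word of $S$ is *isolated* if no other word of $S$ shares its prefix of length $j$. Its *tail* is the part after this prefix.

*Point 1: all but $o(s)$ words are isolated.* By the law of large numbers, the prefix $u$ of a given word satisfies $\mu(u)\le2^{-(\theta+\varepsilon/2)H\ell}$ with probability tending to 1. Such a prefix is shared with probability at most $s\mu(u)=o(1)$. Markov's inequality concludes.

*Point 2: deterministic automata.* Suppose first that $\theta>\varepsilon$. All but $o(s)$ words have a prefix $u$ of length $\lfloor(\theta-\varepsilon)\ell\rfloor$ with $\mu(u)\ge2^{-(\theta-\varepsilon/2)H\ell}$. Only $o(s)$ words $u$ of this length satisfy the inequality. So $PTA(S)$ has $o(s)$ states at this depth, and $o(N)$ transitions up to it.

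For every $\theta$, it follows that $PTA(S)$ has at most $2\varepsilon N+o(N)$ transitions outside the tails of isolated words. These tails are disjoint, and contain $(1-\theta-\varepsilon)p_aN+o(N)$ transitions by $a$. As $\varepsilon$ is arbitrary, $T_a=(1-\theta)p_aN+o(N)$, and theorem 2 applies.

*Point 3: upper bound.* Let $S'$ be the set of isolated words. They are distinct, and $J(S')\to(1-\theta)H$. Let $A\in\mathbf A_{\mathrm{AFA}_k}(S)$. The image $A'$ of $MCA(S')$ in $A$ is $k$-ambiguous, and $c(A)\le c(A')+o(N)$ by point 1. Theorem 3 gives $c(A)\le N\varphi((1-\theta)H)+o(N)$, uniformly in $A$. Property 1 concludes.

*Point 4: lower bound.* By theorem 5, fix a filtration of some $G\subseteq\Sigma^\lambda$ with yield at least $\varphi(H)-\varepsilon$. Cut every tail into consecutive pieces of length $\lambda$, and discard the remainders. Each $y\in G$ labels $(1-\theta-\varepsilon)\mu(y)N/\lambda+o(N)$ pieces. By point 1, this remains true if we keep only the isolated words.

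The pieces of isolated words with label in $G$ form a family of segments of $PTA(S)$. By property 3 and (F2), its admissible partitions derive distinct UFAs. Property 4 gives
$$\mathrm{ex}_{\rm UFA}(S)\ge(1-\theta-\varepsilon)(\varphi(H)-\varepsilon)-o(1),$$
and $\varepsilon$ is arbitrary. □

Some limiting exponents for $\theta=0$ are given below.

| $p$ | DFA | UFA | NFA |
|---|---|---|---|
| $(0.5,\ 0.5)$ | 0.500 | 0.500 | 1 |
| $(0.9,\ 0.1)$ | 0.100 | 0.234 | 1 |
| $(0.99,\ 0.01)$ | 0.010 | 0.040 | 1 |
| $(0.5,\ 0.25,\ 0.25)$ | 0.500 | 0.642 | 1 |

**Corollary 1** *If $p$ is not uniform, the proportion of DFAs in $\mathbf A_{\rm UFA}(S)$ is $N^{-\Omega(N)}$ with probability tending to 1. If $p$ is uniform and $\theta=0$, the two spaces have the same limiting exponent.*

**Proof:** The uniform case is immediate. Otherwise we need $\varphi(H)>1-p_{\max}$, a form of the inequality of [Kov68, TD68] whose proof we recall. Write $p=\sum_d\alpha_dU_d$ as a convex combination, where $U_d$ is uniform on the $d$ most probable letters. Then $p_{\max}=\sum_d\alpha_d/d$, and at least two $\alpha_d$ are positive. Entropy is strictly concave, so $H>\sum_d\alpha_d\log d$. Hence $\varphi(H)>\sum_d\alpha_d(1-1/d)=1-p_{\max}$. □

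### 3.4 From automata to languages

A language can be represented by many automata of the space. The additional UFAs could therefore be mere redundant descriptions. The next theorem shows that they are not.

**Theorem 7** *Let $S$ consist of one random word $w=a_1\dots a_N$. The automata of $\mathbf A_{\rm DFA}(S)$ recognize $N^{(1-p_{\max}+o(1))N}$ distinct languages, and those of $\mathbf A_{\rm UFA}(S)$ recognize $N^{(\varphi(H)+o(1))N}$.*

**Proof:** The upper bounds follow from theorem 6. For the lower bounds, we reserve the end of $w$ to give each segment an address.

*Point 1: construction.* Number the states of $MCA(S)$ from $0$ to $N$. Fix $\varepsilon\in(0,1)$, and call *reserved* the states $i>(1-\varepsilon)N$. The *context* of a state $i$, $0<i<N$, is $(a_i,a_{i+1})$. With probability tending to 1, every context occurs at more than $\varepsilon N\min_ap_a^2/2$ reserved states. Take $\lambda$ large enough for this number to exceed $N/\lambda$, and fix a filtration of some $G\subseteq\Sigma^\lambda$, of yield $Y$.

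Cut the first $\lfloor(1-\varepsilon)N\rfloor$ letters into pieces of length $\lambda$, and take as segments those with label in $G$. Let $a\mapsto\bar a$ be a permutation of $\Sigma$ without fixed point. For each segment $\tau$, let $(a,b)$ be the context of its last state. Merge this state with a reserved state $\rho(\tau)$ of context $(\bar a,\bar b)$, choosing $\rho$ injective.

The result $B$ is a DFA with the same family of segments, and distinct segments have distinct last states. By property 4, it has at least $N^{((1-\varepsilon)Y-o(1))N}$ admissible partitions.

*Point 2: addresses.* Let $u_\tau$ be the prefix of $w$ preceding $\tau$, and let $v_\tau=a_{\rho(\tau)+1}\dots a_N$. Let $\pi$ be admissible. In $B/\pi$, the transitions entering a given reserved state carry different letters. Reading $v_\tau$ backwards from the only final state, we see that $v_\tau$ is accepted from the last state of $\tau$ and from no other state.

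*Point 3: a language comes from few partitions.* Let $L=L(B/\pi)$. Say that $\tau'$ is a *partner* of $\tau$ if $u_\tau y_{\tau'}v_{\tau'}\in L$. This relation depends on $\pi$ only through $L$.

If $q_t^\tau$ and $q_t^{\tau'}$ lie in the same block, then $\tau'$ is a partner of $\tau$. Indeed, their labels have the same first $t$ letters, so $y_{\tau'}$ can be read by following $\tau$ for $t$ transitions and $\tau'$ afterwards.

If $\tau'$ is a partner of $\tau$, point 2 gives a way labelled $u_\tau y_{\tau'}$ from the initial state to the last state of $\tau'$. By property 3, $\tau$ thus has at most one partner per label, and at most $|\Sigma|^\lambda$ partners in all.

The partition is determined by naming, for each inner state, the first segment through its block. Given $L$, this leaves at most $|\Sigma|^{\lambda N}=2^{O(N)}$ possibilities.

We therefore obtain at least $N^{((1-\varepsilon)Y-o(1))N}$ languages. Use the prefix filtration for DFAs and theorem 5 for UFAs, with $\varepsilon$ arbitrarily small and $\lambda$ arbitrarily large. □

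## Conclusion

Passing from DFA to UFA changes the worst-case size of the search space by a factor of at most $2^{O(N)}$. On long random words, the DFA space is governed by the most frequent letter, and the UFA space by the entropy. For a single word with unequal letter probabilities, almost every language of the UFA space is absent from the DFA space.

Two cases remain open. The bounds of theorem 6 do not meet when both $\theta>0$ and $H>1$. We also do not know the UFA exponent of sources with memory, although theorem 3 bounds it from above.

## A Theorem 3: surplus of $k$-ambiguous automata

Add to $A$ a vertex $*$, with an unlabelled edge from $*$ to each initial state and from each final state to $*$. An *excursion* is a walk from $*$ up to its first return to $*$. Excursions correspond to acceptances. The branch of each $w\in S$ projects onto an excursion $\gamma_w$, and these $s$ distinct excursions cover all edges.

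Let $f(e)\ge1$ be the total number of times they traverse the edge $e$, and let $v_e$ be the source of $e$. For a vertex $v$, let $f(v)$ be the sum of $f$ over its outgoing edges. This is also the sum over its incoming edges. We have $f(*)=s$ and $\sum_ef(e)=N+2s$.

Consider the random walk that leaves $v_e$ by $e$ with probability $f(e)/f(v_e)$. Let $P(\gamma)$ be the probability of the excursion $\gamma$, and put
$$E=\sum_ef(e)\log\frac{f(v_e)}{f(e)}.$$

The first lemma applies the classical principle that a lossless finite-state machine cannot destroy information (see [ZL78]).

**Lemma 1** $E\le NH(\hat p)+s\log(6k\ell)$.

**Proof:** The walk is irreducible, and $f$ is a stationary measure on its vertices. A random excursion $\Gamma$ therefore traverses $e$ on average $f(e)/s$ times. It follows that $\Gamma$ has entropy $E/s$, and that its label $W$ contains each letter $a$ on average $\hat p_a\ell$ times.

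At most $k$ excursions share a label, so $E/s\le H(W)+\log k$. Apply Gibbs' inequality with the following law on $\Sigma^*$:
$$R(a_1\dots a_t)=\frac1{\ell+1}\Big(\frac\ell{\ell+1}\Big)^t\hat p_{a_1}\cdots\hat p_{a_t}.$$
It gives $H(W)\le\ell H(\hat p)+\log(\ell+1)+\ell\log(1+1/\ell)\le\ell H(\hat p)+\log(6\ell)$. □

About $\log s$ bits per word only serve to separate the words of the sample, and create little surplus. To set them aside, let $K=\lceil\ell\rceil$, $f^-=\min(f,K)$ and $f^+=\max(f,K)$. Define
$$E^\pm=\sum_ef(e)\log\frac{f^\pm(v_e)}{f^\pm(e)}.$$
All terms are non negative. Since $f^-f^+=Kf$, we have $E=E^-+E^+$.

**Lemma 2** $E^+\ge s\log s-s\log(2K)$.

**Proof:** Write $E^+=\sum_wE_w$, where $E_w$ is the sum of $\log(f^+(v_e)/f^+(e))$ along $\gamma_w=e_1e_2\dots$

Suppose that $f(e_j)\le K$ for some $j$. We have $f^+(v_{e_{i+1}})\ge f^+(e_i)$ for all $i$. The first $j$ terms therefore sum to at least $\log(f^+(*)/f^+(e_j))$, and $E_w\ge\log(s/K)$.

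For the other words, $f^+=f$ along $\gamma_w$, so $E_w=-\log P(\gamma_w)$. Suppose there are $r\ge1$ of them. Their excursions are distinct, so their probabilities sum to at most 1. By convexity, they contribute at least $r\log r\ge r\log s-s$. Adding the two contributions gives the lemma. □

**Lemma 3** $c(A)\le N\varphi(E^-/N)+5s$.

**Proof:** We first check that, for integers $1\le i\le j$,
$$\frac1i-\frac1j\le\varphi\Big(\log\frac ji\Big).$$
For $i=1$ this is an equality. For $i\ge2$, put $x=j/i$. The left side is at most $\frac12(1-1/x)\le\frac12\min(1,\log x)\le\varphi(\log x)$.

Now $1/f(e)\le1/f^-(e)$ and $1/f(v_e)\ge1/f^-(v_e)-1/K$. Hence
$$\frac1{f(e)}-\frac1{f(v_e)}\le\varphi\Big(\log\frac{f^-(v_e)}{f^-(e)}\Big)+\frac1K.$$
Multiply by $f(e)$ and sum over the edges. The left side becomes the number of edges minus the number of vertices of the augmented graph, which is at least $c(A)$. Jensen's inequality gives
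$$c(A)\le(N+2s)\,\varphi\Big(\frac{E^-}{N+2s}\Big)+\frac{N+2s}K.$$
The first term is at most $N\varphi(E^-/N)+2s$, and the second is at most $3s$. □

**Proof of theorem 3:** As $K\le2\ell$, lemmas 1 and 2 give $E^-\le NJ(S)+s\log(24k\ell^2)$. The slopes of $\varphi$ are at most $1/2$, so lemma 3 gives
$$c(A)\le N\varphi(J(S))+\frac s2\log(24k\ell^2)+5s\le N\varphi(J(S))+s\big(8+\log(k\ell)\big).\qquad\square$$

## B Theorem 5: filtrations of large yield

We compare two systems of nested intervals, as in arithmetic coding and in the interval algorithm of [HH97]. Write $H=H(p)>0$.

### B.1 Construction

Associate $[0,1)$ with the empty word. Recursively, divide the interval $V(u)$ of a word $u$ into half-open intervals $V(ua)$, $a\in\Sigma$, in the proportions $p_a$. Then $V(u)$ has length $\mu(u)$.

Write $H=(1-\alpha)\log d+\alpha\log(d+1)$, with $d\ge1$ an integer and $0\le\alpha<1$. Let $d_t=d+\lfloor\alpha t\rfloor-\lfloor\alpha(t-1)\rfloor$. Exactly $\lfloor\alpha t\rfloor$ of $d_1,\dots,d_t$ equal $d+1$, and the others equal $d$. Hence
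$$\sum_{i\le t}\log d_i=Ht+O(1),\qquad\sum_{i\le t}\Big(1-\frac1{d_i}\Big)=\varphi(H)\,t+O(1).\tag{1}$$

For $\lambda$ large, put
$$r=\lambda^{2/3},\qquad M=\lambda-\lceil4r/H\rceil,\qquad D_1=\lceil2^{2r}\rceil,\qquad D_{t+1}=d_tD_t.$$
By (1),
$$\log D_t=Ht+2r+O(1),\qquad\log D_M\le H\lambda-2r+O(1).\tag{2}$$
The *cells of level $t$* are the intervals $[i/D_t,(i+1)/D_t)$, $0\le i<D_t$. Each is the union of $d_t$ cells of level $t+1$.

Let $G$ be the set of words $y=b_1\dots b_\lambda$ such that, for every $1\le t\le M$, some cell $Z$ of level $t$ satisfies
$$V(y)\subseteq Z\subseteq V(b_1\dots b_t).$$
For $t\le M$, two words of $G$ are $\sim_t$-equivalent if they have the same cell of level $t$. For $t>M$, let $\sim_t$ be equality. Cells are nested, and distinct words of length $t$ have disjoint intervals. These relations therefore form a filtration.

### B.2 Yield of the filtration

**Lemma 4** *$\mu(G)\to1$ as $\lambda\to\infty$.*

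**Proof:** Take $\xi$ uniform in $[0,1)$, and let $y=b_1\dots b_\lambda$ be the word with $\xi\in V(y)$. This word has law $\mu$. Let $Z_t$ be the cell of level $t$ containing $\xi$. Call a word $u$ *typical* if $\big|\log\mu(u)+H|u|\big|\le r$. By Kolmogorov's maximal inequality, all prefixes of $y$ are typical with probability $1-O(\lambda/r^2)$. If they are all typical and $y\notin G$, one of two events occurs.

- *$V(y)\not\subseteq Z_M$.* Then $\xi$ lies within $2^{-H\lambda+r}$ of an endpoint of a cell of level $M$. By (2), this has probability $O(D_M2^{-H\lambda+r})=O(2^{-r})$.
- *$Z_t\not\subseteq V(b_1\dots b_t)$ for some $t\le M$.* Then $Z_t$ contains an endpoint of the interval of a typical word of length $t$. There are at most $2^{Ht+r}$ such words. By (2), this has probability $O(2^{Ht+r}/D_t)=O(2^{-r})$ for each $t$.

Thus $1-\mu(G)=O(\lambda^{-1/3}+\lambda2^{-r})$. □

**Proof of theorem 5:** For $t<M$, the relation $\sim_t$ has at most $D_t$ classes, and each class of $\sim_{t+1}$ has measure at most $1/D_{t+1}$. The term of index $t$ in definition 4 is therefore at least $\mu(G)-1/d_t$. The other terms are non negative. By (1) and lemma 4, and since $M/\lambda\to1$,
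$$Y\ge\frac1\lambda\sum_{t<M}\Big(\mu(G)-\frac1{d_t}\Big)=\varphi(H)-o(1).\qquad\square$$

## References

[ACH83] Adler (R.), Coppersmith (D.) and Hassner (M.). – Algorithms for sliding block codes. *IEEE Transactions on Information Theory*, vol. 29, 1983.

[BDS12] Bassino (F.), David (J.) and Sportiello (A.). – Asymptotic enumeration of minimal automata. *STACS*, 2012.

[CF03] Coste (F.) and Fredouille (D.). – *What is the search space for the inference of non deterministic, unambiguous and deterministic automata?* INRIA research report 4907, 2003.

[DKS02] Domaratzki (M.), Kisman (D.) and Shallit (J.). – On the number of distinct languages accepted by finite automata with $n$ states. *Journal of Automata, Languages and Combinatorics*, vol. 7, 2002.

[DMV94] Dupont (P.), Miclet (L.) and Vidal (E.). – What is the search space of the regular inference? *ICGI*, 1994.

[FM94] Feder (M.) and Merhav (N.). – Relations between entropy and error probability. *IEEE Transactions on Information Theory*, vol. 40, 1994.

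[Hén95] Hénaff (M.). – *Inférence de grammaires régulières à partir d'échantillons positifs et négatifs.* DEA report, Université de Rennes I, 1995. Cited after [CF03].

[HH97] Han (T. S.) and Hoshi (M.). – Interval algorithm for random number generation. *IEEE Transactions on Information Theory*, vol. 43, 1997.

[Kor78] Korshunov (A. D.). – Enumeration of finite automata. *Problemy Kibernetiki*, vol. 34, 1978.

[Kov68] Kovalevsky (V. A.). – The problem of character recognition from the point of view of mathematical statistics. In *Character Readers and Pattern Recognition*, Spartan, 1968.

[Pud14] Puder (D.). – Primitive words, free factors and measure preservation. *Israel Journal of Mathematics*, vol. 201, 2014.

[TD68] Tebbe (D.) and Dwyer (S.). – Uncertainty and the probability of error. *IEEE Transactions on Information Theory*, vol. 14, 1968.

[ZL78] Ziv (J.) and Lempel (A.). – Compression of individual sequences via variable-rate coding. *IEEE Transactions on Information Theory*, vol. 24, 1978.
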